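# QLin: Deciding Exact Properties of Loop-Free Quantum Programs with Fourier Transforms and Comparisons at All Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum program is written once for registers of every size, so it must be verified at infinitely many sizes. Verifiers such as Qafny reduce this task to classical proof obligations, with no guarantee that these can be discharged. We present QLin, a loop-free language modeled on Qafny, whose registers have $n+c$ or $c$ qubits for one size parameter $n$ and constants $c$. Its programs combine any number of quantum Fourier transforms with linear arithmetic, order comparisons, quadratic phases, fixed cyclotomic gates, quantum conditionals, and measurements. We prove that it is decidable whether an exact property of such programs holds for every $n$. Exact properties are equations between amplitudes. They include program equivalence, Hoare triples in a matching assertion language, and the absence of entanglement between two groups of registers. The proof rests on two theorems about quadratic exponential sums over rational polytopes: a computable cutoff for vanishing at all moduli, and a transfer of vanishing from powers of two to arithmetic progressions. The problem becomes undecidable with arbitrarily many size parameters, or with multiplication in guards.

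## 1 Introduction

Many quantum algorithms alternate between arithmetic on integer registers and the quantum Fourier transform (QFT). Their correctness is a statement about every register size, which simulation cannot establish. Deductive frameworks [1, 5, 6, 7] prove such statements with human guidance.

Among these frameworks, Qafny, by Li et al. [1], aims at automation. It treats a quantum state as an array of basis kets and an oracle as a map over that array, and it lets integer comparisons guard quantum conditionals. Its completeness is relative, however. The final step is an equation between symbolic sums of kets, which a classical solver or a hand-written lemma must settle.

Decision procedures that cover all sizes are known for circuit families described by finite weighted automata [2, 3]. The QFT has no such automaton [3]. This leaves a basic question: *can correctness at all sizes be decided once Fourier transforms and comparisons are freely mixed?*

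We answer yes, for exact properties of loop-free programs with one size parameter. There are three obstacles: 1) a comparison between two QFTs produces incomplete Gauss sums, which have no closed form in general; 2) the reciprocity laws of these sums have transcendental coefficients, which we cannot test for zero; and 3) reciprocity relates a modulus $N$ to arbitrary smaller moduli, while qubit registers supply only $N=2^n$.

Our contributions are as follows.

- We define QLin and translate its exact assertions into the vanishing of *polyhedral Gauss sums* (Sections 4 and 5.1).
- We compute, for each such sum, a bound $M$ such that vanishing at all moduli up to $M$ implies vanishing at every modulus (Theorem 6). The dimension is arbitrary, and the quadratic form may be indefinite or degenerate.
- We show that vanishing along powers of two forces vanishing on whole arithmetic progressions (Theorem 7).
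- We deduce that exact assertions are decidable at all sizes, and that each holds on an ultimately periodic set of sizes. We also show that two natural extensions are undecidable (Theorems 2–4).

We give no complexity bound and no implementation. QLin does not contain loops over individual qubits, or bitwise Hadamard transforms of arbitrary $n$-qubit states.

## 2 Background

***Quantum States.*** Write $\mathbf e(t)=e^{2\pi it}$. A register with $M$ basis states holds integers $0\le x<M$, and its QFT is $|x\rangle\mapsto M^{-1/2}\sum_y\mathbf e(xy/M)|y\rangle$. We write $[\phi]$ for the 0/1 value of a formula $\phi$.

***Linear Formulas.*** A *linear formula* is a formula of Presburger arithmetic, the first-order theory of $(\mathbb Z,0,1,+,<)$. Every set it defines is a finite disjoint union of sets $v+\mathbb Nb_1+\dots+\mathbb Nb_k$ with linearly independent $b_i$ [18, 19]. Since the theory is decidable, such a decomposition can be found by search.

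***Roots of Unity.*** The Galois conjugates of $\mathbf e(1/N)$ are the $\varphi(N)$ numbers $\mathbf e(a/N)$ with $\gcd(a,N)=1$. The product of the conjugates of a nonzero element of $\mathbb Z[\mathbf e(1/N)]$, its *norm*, is a nonzero integer. A number is *cyclotomic* if it is a rational combination of roots of unity.

***Profinite Limits.*** A sequence of integers converges in $\widehat{\mathbb Z}$ if it is eventually constant modulo every $\ell$. The space $\widehat{\mathbb Z}$ is compact, and the residue classes form a basis of its open sets.

## 3 QLin Design Principles: Sums, Ranks, and Conjugates

This section explains the method informally. Let $x$ have $n$ qubits, let $N=2^n$, and let $f$ be one qubit. Run the following program on $|0\rangle|0\rangle$:

```
x ← QFT;  phase(x²);  f ← f ⊕ (3x < N);  x ← QFT⁻¹
```

The amplitude of $|0\rangle|1\rangle$ is $N^{-1}\sum_{0\le x<N/3}\mathbf e(x^2/N)$. Each further QFT adds a summation variable, and each further comparison adds a facet to the range. Verification therefore asks whether some integer combination $S(N)$ of such sums is zero.

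### 3.1 A Cutoff from Finite Rank

Let $S(a,N)$ be the conjugate of $S(N)$ at $\mathbf e(a/N)$. For $N/a$ in a bounded range, Poisson summation gives
$$S(a,N)\approx c(N/a)\cdot J(a,\ N\bmod a).$$
The vectors $c$ and $J$ have a fixed length $r$, the function $c$ is smooth at most points, and the error is smaller than any power of $N$.

The moduli $N,N-a,N-2a,\dots$ share the same $J$, and any $r+1$ values of $c$ are linearly dependent. We use this to show that, if $S$ vanishes below $N$, then a fixed fraction of the conjugates of $S(N)$ are extremely small. All conjugates are polynomially bounded, so the norm is less than 1 and $S(N)=0$. The argument needs bounds on $c$, but it never tests a value of $c$ for zero.

### 3.2 From Powers of Two to Progressions

Fix $a$ and let $N\to\infty$. Then $S(a,N)$ has an asymptotic expansion whose coefficients are similar sums of modulus $a$. Vanishing at powers of two already forces these coefficients to vanish. Expanding them in turn, with the roles of $a$ and $N$ exchanged, recovers the top-dimensional part of $S$, now on a whole residue class of $N$. Induction on the dimension finishes the argument.

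## 4 QLin Formalism

### 4.1 QLin Syntax

A program has a fixed list of registers, each with $n+c$ or $c$ qubits for some constant $c$. Put $N=2^n$. A program may also have integer parameters $z$. These range over a set that is defined by a linear formula in $(z,N)$ and is finite for each $N$. The statements are
$$e::=\ \bar x\leftarrow\mu\ \mid\ \mathtt{phase}(Q)\ \mid\ x\leftarrow\mathtt{QFT}^{\pm1}\ \mid\ \bar x\leftarrow U\ \mid\ e;e\ \mid\ \mathtt{if}\,(b)\ e\ \mid\ \mathtt{let}\ u=\mathtt{measure}(x)\ \mathtt{in}\ e.$$

- The oracle $\mu$ is a bijection on the values of the registers $\bar x$, with its graph given by a linear formula.
- $Q$ is a rational polynomial of degree at most 2 in the register values.
- $U$ is a fixed unitary with cyclotomic entries, acting on registers of constant size.
- The guard $b$ is a linear formula. As in Qafny, the body of a conditional contains no measurement and does not use the registers of its guard.

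Formulas and polynomials may also mention $N$, the parameters, and earlier outcomes.

Several Qafny operations are derived forms. Preparing a uniform superposition is a QFT on $|0\rangle$. Diffusion is a sign flip at 0 between two QFTs. A guard that stores a comparison in a qubit is an oracle followed by a conditional.

### 4.2 QLin Semantics

For parameters $z$ and a tuple $o$ of measurement outcomes, let $[\![e]\!](z,o;y,x)$ be the unnormalized amplitude from basis state $x$ to basis state $y$. The table omits $z$, $o$, and the identity on untouched registers.

| Statement | $[\![e]\!](y,x)$ |
|---|---|
| oracle $\mu$ | $[y=\mu(x)]$ |
| $\mathtt{phase}(Q)$ | $[y=x]\,\mathbf e(Q(x)/N)$ |
| $\mathtt{QFT}^{\pm1}$ on $n+c$ qubits | $(2^cN)^{-1/2}\,\mathbf e(\pm2^{-c}xy/N)$ |
| gate $U$ | $U_{yx}$ |
| $e_1;e_2$ | $\sum_w[\![e_2]\!](y,w)\,[\![e_1]\!](w,x)$ |
| $\mathtt{if}\,(b)\ e'$ | $[b(x)]\,[\![e']\!](y,x)+[\neg b(x)]\,[y=x]$ |
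| $\mathtt{let}\ u=\mathtt{measure}(x_i)\ \mathtt{in}\ e'$ | $[x_i=u]\,[\![e']\!](y,x)$ |

### 4.3 QLin Assertions

A *Gauss term* is an expression
$$F(x,N)=N^{-k}\sum_{j=1}^m r_j\sum_{y\,:\,\phi_j(x,y,N)}\mathbf e\big(Q_j(x,y)/N\big).$$
Here $k\in\mathbb N$, $r_j\in\mathbb Q$, and each $Q_j$ is a rational polynomial of degree at most 2. Each $\phi_j$ is a linear formula with finitely many solutions $y$ for every $x$ and every $N\ge1$.

**Lemma 1 (closure).** *Gauss terms are effectively closed under sums, products, complex conjugation, and summation over finite ranges defined by linear formulas. They include the integer variables, $N^{\pm1/2}$, cyclotomic constants, $[\phi]$ for linear $\phi$, and $[\![e]\!]$ for every QLin program $e$.*

*Proof.* Integer variables, $N$, and $[\phi]$ are obtained by counting, with $Q=0$. Sums are then formed over a common power of $N$. Products concatenate the summation variables, conjugation negates the $Q_j$, and summation turns free variables into summation variables. The root of unity $\mathbf e(c)$ is $\sum_{y:\,y=N}\mathbf e(cy/N)$. Gauss's formula $\sum_{0\le y<4N}\mathbf e(y^2/4N)=2(1+i)\sqrt N$ gives $N^{\pm1/2}$. The last claim follows by induction on $e$. ∎

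An *exact assertion* has the form
$$\forall x.\ \phi(x,N)\Rightarrow F(x,N)=0,$$
where $F$ is a Gauss term and $\phi$ is a linear formula with finitely many solutions for each $N\ge1$.

Suppose a pre-state $\sum_xP(z;x)|x\rangle$ and a post-state $\sum_yR(z,o;y)|y\rangle$ have Gauss terms as amplitudes. Put $\psi(y)=\sum_x[\![e]\!](y,x)P(x)$. By Lemma 1, each of the following properties, quantified over its free variables, is an exact assertion.

| Property | Equation |
|---|---|
| Hoare triple | $\psi(y)=R(y)$ |
| Triple up to a scalar | $\psi(y)R(y')=\psi(y')R(y)$ |
| Outcome $o$ has probability $p$, a Gauss term | $\sum_y\psi(y)\overline{\psi(y)}=p$ |
| A linear postcondition $b$ always holds | $[\neg b(y)]\,\psi(y)=0$ |
| Two complementary groups of registers are unentangled | $\psi(y_1,y_2)\psi(y_1',y_2')=\psi(y_1,y_2')\psi(y_1',y_2)$ |
| Equal operators | $[\![e_1]\!]=[\![e_2]\!]$ |
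| Equal channels | $\sum_o[\![e_i]\!](y,x)\overline{[\![e_i]\!](y',x')}$ agrees for $i=1,2$ |

The fifth row is the condition for splitting a *locus*, Qafny's name for a group of possibly entangled qubits. Qafny splits entangled-type values only in special cases.

### 4.4 QLin Metatheory

**Theorem 2 (decidability).** *Given an exact assertion and $n_0$, it is decidable whether the assertion holds at $N=2^n$ for every $n\ge n_0$. It is also decidable whether it holds for every integer $N\ge1$.*

**Theorem 3 (periodicity).** *The set of $n$ for which an exact assertion holds at $N=2^n$ is ultimately periodic.*

**Theorem 4 (limits).** *It is undecidable whether a given flag qubit always ends in $|0\rangle$ in either of the following extensions of QLin:*

1. *Guards may multiply register values.*
2. *There may be any number of further size parameters $m_i\le n$. Formulas may mention $2^{m_i}$, and QFTs may act on the qubit ranges $x[0,m_i)$ and $x[m_i,n)$.*

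## 5 QLin Compilation and Decision Procedure

### 5.1 Translation from QLin to Polyhedral Gauss Sums

A *polyhedral Gauss sum* $S(a,N)$ is an integer linear combination of sums
$$\sum_{\substack{x\in\mathbb Z^d\\ \lambda_i(x)+\mu_iN+\nu_i\ge0\ \text{ for all }i}}\mathbf e\big(aQ(x)/N\big).\tag{1}$$
Here $Q\in\mathbb Z[x]$ has degree at most 2, and $\mu_i,\nu_i\in\mathbb Z$. The $\lambda_i$ are finitely many integer linear forms such that $x=0$ is the only real vector with all $\lambda_i(x)\ge0$. Thus (1) has $O(N^d)$ terms.

We write $S(N)=S(1,N)$. If $S(N)=0$, then $S(a,N)=0$ for every $a$ prime to $N$, by Galois conjugation.

**Lemma 5 (translation).** *From an exact assertion one can compute an integer $c\ge1$ and a polyhedral Gauss sum $S$ such that the assertion holds at $N$ if and only if $S(cN)=0$. Moreover, $S$ vanishes at moduli not divisible by $c$.*

*Proof.* The assertion says that the Gauss term $\sum_{x:\phi}|F(x,N)|^2$ is zero. Clear the power of $N$ and the denominators of the $r_j$. Let $c$ be a common denominator of the phase polynomials, and rewrite the formulas in terms of $N'=cN$. We obtain an integer combination of sums $\sum_{(y,N')\in X}\mathbf e(Q(y)/N')$, where $Q$ has integer coefficients and $X$ is defined by a linear formula.

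Decompose $X$ into sets $v+\sum_i\mathbb Nb_i$. The last coordinate $w_i$ of each $b_i$ is positive, because $N'\ge1$ and the fibers are finite. If $w_0$ is the last coordinate of $v$, each piece is a sum over $\{x\in\mathbb N^k: w_0+\sum_iw_ix_i=N'\}$. This has the form (1). ∎

The same decomposition shows that restricting $S$ to a set of moduli defined by a linear formula gives another polyhedral Gauss sum.

### 5.2 The Decision Procedure

The procedure uses two theorems, proved in Appendices A and B.

**Theorem 6 (cutoff).** *Given a polyhedral Gauss sum $S$, one can compute $M$ such that, if $S(N)=0$ for $1\le N\le M$, then $S(N)=0$ for all $N\ge1$.*

**Theorem 7 (transfer).** *Let $S$ be a polyhedral Gauss sum. Let $N_k\to\infty$ be positive integers whose prime factors lie in a fixed finite set, and suppose $N_k\to N_*$ in $\widehat{\mathbb Z}$. If $S(N_k)=0$ for all $k$, then there is an $\ell$ such that $S(N)=0$ for all $N\ge\ell$ with $N\equiv N_*\pmod\ell$.*

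*Proof of Theorem 2.* Take $S$ and $c$ from Lemma 5. The second claim is immediate from Theorem 6. For the first, run the following steps for $\ell=1,2,\dots$

1. Compute $n_\ell\ge\max(\ell,n_0)$ from which $c2^n\bmod\ell$ is periodic. Let $\mathcal R_\ell$ be the set of residues in the period.
2. Evaluate $S(c2^n)$ exactly for $n_0\le n\le n_\ell$. If some value is nonzero, answer *no*.
3. Use Theorem 6 to decide whether $S$ vanishes on $\{N\ge\ell: N\bmod\ell\in\mathcal R_\ell\}$. If it does, answer *yes*.

Both answers are correct, and a false assertion is eventually refuted in step 2.

Suppose the assertion is true. The set $\Omega$ of limit points of $(c2^n)$ in $\widehat{\mathbb Z}$ is compact. By Theorem 7, each point of $\Omega$ lies in a residue class on which $S$ eventually vanishes. Finitely many such classes cover $\Omega$. Let $\ell$ be a common multiple of their moduli that exceeds their thresholds. Each class in $\mathcal R_\ell$ is visited infinitely often, so it meets $\Omega$ and lies inside one of the covering classes. Step 3 therefore succeeds at this $\ell$. ∎

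*Proof of Theorem 3.* Let $N_*\in\Omega$. If $N_*$ is the limit of a subsequence of $(c2^n)$ consisting of zeros of $S$, then $S$ eventually vanishes on a class around $N_*$, by Theorem 7. Otherwise some class around $N_*$ contains only finitely many zeros of the form $c2^n$. Finitely many of these classes cover $\Omega$, and they contain $c2^n$ for all large $n$. So for large $n$, the truth of the assertion depends only on $c2^n$ modulo a fixed integer. ∎

### 5.3 The Undecidable Extensions

*Proof of Theorem 4.* (1) Flip the flag under the guard $p(x)=0$. It stays 0 on all basis inputs at all sizes exactly when $p$ has no zero in the natural numbers. This is undecidable [22].

(2) Pheidas [21] showed that solvability in $\mathbb N$ is undecidable for systems of linear equations and conditions "$y_i=2^sx_i$ for some $s\ge0$." Keep the unknowns in $n$-qubit registers, with the precondition $x_i<2^{m_i}$. Copy $x_i$ to a fresh register $t_i$, and apply QFTs to $t_i[0,m_i)$ and $t_i[m_i,n)$. The state of $t_i$ becomes
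$$2^{-n/2}\sum_{y<2^n}\mathbf e(x_iy/2^{m_i})|y\rangle=\mathtt{QFT}\,|2^{n-m_i}x_i\rangle.$$
Apply the inverse QFT to $t_i$. Then flip the flag if the linear equations hold and $y_i=t_i$ for all $i$. The flag is flipped for some sizes and some input exactly when the system is solvable. ∎

## 6 Case Studies

These two examples show what the procedure covers. They are worked by hand.

### 6.1 Modular Addition in the Fourier Basis

Take parameters $0\le a,b<M\le N$, a register $y$ of $n+1$ qubits, and a flag $f$. Let `A(t)` abbreviate `y ← QFT; phase(t·y/2); y ← QFT⁻¹`, which adds $t$ modulo $2N$. Beauregard's modular adder [23] has the form

```
A(a−M);  f ← f ⊕ (y ≥ N);  if (f) A(M);  A(−a);  f ← f ⊕ (y < N);  A(a)
```

Its specification is $|b\rangle|0\rangle\mapsto|(a+b)\bmod M\rangle|0\rangle$. This is a linear formula because $a+b<2M$. Theorem 2 therefore decides it for all $n,a,b,M$ at once, with no intermediate assertions. The same holds for any rewritten version of the adder within QLin.

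### 6.2 Comparisons on Superpositions

Prepare the uniform superposition on $0\le x<N/2$, apply an $n$-qubit QFT, and test $0<x<N/2$. The test succeeds with probability
$$\frac2{N^2}\sum_{\substack{0<x<N/2\\x\text{ odd}}}\frac1{\sin^2(\pi x/N)}.$$
The claim that this equals $1/4$ for $n\ge2$ is an exact assertion.

Nested sums are covered as well. For $\zeta=\mathbf e(1/N)$ and $0<m<N$, we have $(1-\zeta^m)^{-1}=-N^{-1}\sum_{0\le y<N}y\zeta^{my}$. The multiple harmonic sums at roots of unity studied by Bachmann, Takeyama, and Tasaka [24] are therefore Gauss terms, and identities among them are exact assertions.

## 7 Related Work

***Deductive Verification.*** Qafny [1], Qbricks [5], SQIR [6], and QEDIA [7] handle much larger languages than QLin, but they do not decide validity. Our word-level oracles, comparison guards, and the splitting problem come from Qafny. Writing amplitudes as exponential sums follows Amy's path sums [4] and their parameterized form in Qbricks.

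***Decision Procedures.*** Abdulla et al. [2] decide functional equivalence for families described by synchronized weighted tree automata. Their QFT transducer grows with the number of qubits. Chuklanov [3] decides equivalence of ladder programs by weighted automata, and notes that the QFT falls outside that class. Both works handle qubit-level loops, so their classes are incomparable with QLin. The cutoffs of Ross and Wesley [8] concern rotation angles at a fixed size. Van den Nest's normalizer circuits [9] combine QFTs, automorphisms, and quadratic phases. They have no order comparisons, so their Gauss sums are complete.

***Exponential Sums.*** The name "polyhedral Gauss sum" is due to Malikiosis, Robins, and Zhang [10], who use solid-angle weights. Bardavid and Lawrence [11] study related sums for positive definite forms in dimension two. Reciprocity for incomplete Gauss sums goes back to Hardy and Littlewood [14]. It is a source of Zagier's quantum modularity [12], which Murakami [13] establishes for general false theta functions.

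Our Lemma A.1 is a smoothed form of this classical Poisson argument. Lemma A.2 is a quantitative form of the finite-dimensionality behind $q$-holonomic summation [15]. The rank argument is modeled on Schützenberger's argument for weighted automata [16], and Theorem 6 plays the role that Sturm's bound [17] plays for modular forms. To our knowledge, Theorems 6 and 7 are new.

## 8 Conclusion and Future Work

We have shown that exact properties of loop-free programs with one size parameter are decidable at all sizes, however Fourier transforms, quadratic phases, and linear arithmetic are interleaved. The result also applies to the loop-free obligations of a larger deductive proof, whenever their statements and assertions lie in QLin.

Three questions remain. The first is the complexity of the problem, since our proof of Theorem 7 gives no bound on $\ell$. The second is whether registers of $n$ and $2n$ qubits can be Fourier transformed in the same program without losing decidability. The third is whether QLin can be combined with the qubit-level loops of [2, 3].

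## A The Proof of the Cutoff Theorem

In this appendix, constants depend only on $S$ and on the indicated subscripts. All of them are computable, since they come from integer linear algebra and from derivative bounds for explicit functions.

### A.1 Reciprocity

Fix an explicit smooth function $\Theta$ that is 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. Put $G(v)=\prod_i(\Theta(v_i)-\Theta(v_i-1))$. Then $G$ is supported in $[-1,1]^d$, and $\sum_{u\in\mathbb Z^d}G(v-u)=1$.

Write $Q=Q_2+Q_1+Q_0$ for the homogeneous parts of $Q$, and suppose $Q_2$ and $Q_1$ have integer coefficients. For $x,u\in\mathbb Z^d$ and $v=x/T-u$, expanding $Q_2(x/T-u)$ gives
$$Q(x)/T\equiv-TQ_2(u)+TQ_2(v)+Q_1(v)+Q_0/T\pmod1.\tag{2}$$

**Lemma A.1 (reciprocity).** *Let $F(a,N)$ be a sum (1). There are finitely many ranges $U_b(a)$, of the kind in (1) with $a$ in place of $N$, and smooth functions $h_{b,m}$ such that, for $T=N/a\ge1$ and $q=\mathbf e(-T)$,*
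$$F(a,N)=\sum_b\sum_{m\in\mathbb Z^d}h_{b,m}(T)\sum_{u\in U_b(a)}q^{Q_2(u)+m\cdot u}.$$
*On $[1,T_0]$ we have $h_{b,m}^{(k)}=O_{k,A,T_0}\big((1+\|m\|)^{-A}\big)$ for all $k$ and $A$.*

*Proof.* Insert $\sum_uG(x/T-u)=1$, and put $\alpha_i(u)=\lambda_i(u)+\mu_ia$. The left side of the $i$-th constraint is the integer $T(\alpha_i(u)+\lambda_i(v))+\nu_i$. The indicator of the constraint is the value of $\Theta$ at this integer.

Choose an integer $L>\|\lambda_i\|_1+|\nu_i|+1$ for all $i$. On the support of $G$, the constraint holds if $\alpha_i(u)\ge L$ and fails if $\alpha_i(u)\le-L$. For each integer vector $b$ with entries in $(-L,L]$, put
$$U_b(a)=\{u:\min(\alpha_i(u),L)=b_i\text{ for all }i\},$$
$$W_b(v,T)=G(v)\,\mathbf e\big(TQ_2(v)+Q_1(v)+Q_0/T\big)\prod_i\Theta\big(T(b_i+\lambda_i(v))+\nu_i\big).$$
By (2),
$$F(a,N)=\sum_b\sum_{u\in U_b(a)}q^{Q_2(u)}\sum_{x\in\mathbb Z^d}W_b(x/T-u,T).$$
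Poisson summation turns the inner sum into $\sum_mh_{b,m}(T)q^{m\cdot u}$, where $h_{b,m}(T)=T^d\int W_b(v,T)\,\mathbf e(-Tm\cdot v)\,dv$. Integration by parts gives the bounds. ∎

### A.2 Finite Rank

Fix integer linear forms $\pi,\lambda_1,\dots,\lambda_s$ and an integer quadratic form $Q$ on $\mathbb Z^k$. Assume that $z=0$ is the only real vector with $\pi(z)=0$ and all $\lambda_i(z)\ge0$. These data define a *family* of finite sums with integer parameters $(\beta,b,m)$:
$$Z[\beta,b,m](t,q)=\sum_{\substack{z\in\mathbb Z^k,\ \pi(z)+\beta=t\\ \lambda_i(z)+b_i\ge0\ \text{ for all }i}}q^{Q(z)+m\cdot z}.$$
Call a rational function *$(R,C)$-tame* if it is a sum of at most $R^C$ terms
$$\frac{\pm q^{e_0}}{(1-q^{e_1})\cdots(1-q^{e_j})},\qquad j\le C,\quad|e_i|\le R^C,\quad e_1,\dots,e_j\ne0.$$

**Lemma A.2 (finite rank).** *For each family one can compute a constant $C$ and fixed sums $J_1,\dots,J_r$, taken from this or other families, with the following property. If $R\ge2$ bounds the absolute values of the parameters, then there are $(R,C)$-tame functions $c_j$ such that*
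$$Z[\beta,b,m](t,q)=\sum_jc_j(q)J_j(t,q)$$
*for all $t>R^C$ and all primitive $t$-th roots of unity $q$. The $c_j$ do not depend on $t$.*

*Proof.* We use induction on $k$. If $\pi=0$, then $Z=0$ for $t>R$; this covers $k=0$. A constraint with $\lambda_i=0$ is either void or empties the sum, so assume all $\lambda_i\ne0$.

Changing $b_i$ by one changes $Z$ by a sum over a hyperplane $\lambda_i(z)=\text{const}$. The integer points of this hyperplane, if any, are a translate of a fixed lattice of rank $k-1$ by a vector of size $O(R)$. The change is therefore a power of $q$ times a sum from a fixed family on $\mathbb Z^{k-1}$, with exponent and parameters of size $R^{O(1)}$.

Write $\equiv$ for equality modulo tame combinations of such sums, which the induction hypothesis handles. Modulo $\equiv$ we may set $b=0$, and we write $Z[\beta,m]$.

Let $\langle z,z'\rangle=Q(z+z')-Q(z)-Q(z')$. Translating $z$ by a vector $y$ of size $O(R)$ gives the first relation below, and $q^t=1$ gives the second:
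$$Z[\beta,m]\equiv q^{Q(y)+m\cdot y}\,Z[\beta+\pi(y),\,m+\langle y,\cdot\rangle],\qquad Z[\beta,m+j\pi]=q^{-j\beta}Z[\beta,m].\tag{3}$$
The first relation moves $\beta$ into a fixed finite set.

Let $\Lambda=\mathbb Z^k\cap\ker\pi$ and $\mathrm{Rad}=\{\rho\in\Lambda:\langle\rho,\Lambda\rangle=0\}$. For $\rho\in\mathrm{Rad}$ we have $Q(\rho)=0$, and $\langle\rho,\cdot\rangle$ is a rational multiple of $\pi$. Choose vectors $\rho_j\in\mathrm{Rad}$ that form a rational basis and satisfy $\langle\rho_j,\cdot\rangle=\kappa_j\pi$ with $\kappa_j\in\mathbb Z$. By (3),
$$\big(1-q^{\,m\cdot\rho_j-\kappa_j\beta}\big)\,Z[\beta,m]\equiv0.$$
If one of these exponents is nonzero, then it is smaller than $t$ in absolute value. We may divide, and we get $Z[\beta,m]\equiv0$.

Otherwise $m$ lies in a coset, determined by $\beta$, of the lattice $\mathrm{Rad}^\perp$ of integer forms that vanish on $\mathrm{Rad}$. The lattice $\langle\Lambda,\cdot\rangle+\mathbb Z\pi$ has annihilator $\mathrm{Rad}$, so it has finite index in $\mathrm{Rad}^\perp$. Hence (3), with $y\in\Lambda$ and $j$ of size $O(R)$, moves $m$ into a fixed finite set without changing $\beta$. Add these finitely many sums to the list of the $J_j$. ∎

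**Lemma A.3 (factorization).** *For a polyhedral Gauss sum $S$, there are constants $r,B,C,C'\ge1$ with $C'\ge2C$ and $|S(a,N)|=O(N^B)$, and vectors $J(a,q)\in\mathbb C^r$ of norm $O(a^B)$, with the following property. For each $R\ge2$ there is a $\mathbb C^r$-valued function $c$ on $[1,r+2]$, smooth away from finitely many poles, such that:*

1. *If $\gcd(a,N)=1$, $a>R^C$, and $1\le N/a\le r+2$, then for every $A$,*
$$S(a,N)=c(N/a)\cdot J\big(a,\mathbf e(-N/a)\big)+O_A(R^{-A}a^B).$$
2. *If $\operatorname{dist}(jT,\mathbb Z)\ge R^{-C-1}$ for $1\le j\le R^C$, then $\|c^{(k)}(T)\|=O_k(R^{C'(k+1)})$ for every $k\ge0$.*

*Proof.* Apply Lemma A.1 to each sum in $S$. The inner sums belong to finitely many families, with $z=(u,a)$, with $\pi$ the last coordinate, and with $t=a$. Let $J$ collect their generators from Lemma A.2. This fixes $r$, and we then take $T_0=r+2$.

Discard the terms with $\|m\|>R$, which gives the stated error. Rewrite the others by Lemma A.2. Each entry of $c(T)$ is then a sum of $R^{O(1)}$ products of some $h_{b,m}(T)$ with a tame function of $\mathbf e(-T)$. Under the hypothesis of part 2, each factor in a denominator has absolute value at least $R^{-C-1}$. Differentiating gives the bound. ∎

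### A.3 The Norm Argument

*Proof of Theorem 6.* Let $N$ exceed a computable constant, and suppose $S(N')=0$ for all $N'<N$. It suffices to show that $S(N)=0$. Put
$$\theta=\frac1{5(r+2)^2},\qquad E=\left\lceil\frac{2(B+3)}\theta\right\rceil,\qquad K=8(Er+r+1),\qquad R=N^{1/(8C')}.$$
Choose $A$ so large that the error in Lemma A.3 is at most $\eta=N^{-(E+1)(r+1)}$ for large $N$.

**Step 1: avoid the poles.** Divide $[0,1)$ into $\lceil N^{1/4}\rceil$ equal cells. Call a cell *regular* if all its points satisfy the hypothesis of Lemma A.3(2). The points that violate it have measure at most $2/R$ and form at most $2R^{2C}\le2N^{1/8}$ intervals. So at least half of the cells are regular.

For $1\le i\le r+1$, put $c_i(y)=c(i+y)$. On regular cells, $\|c_i^{(k)}\|=O_k(N^{(k+1)/8})$. In particular $\|c_i\|\le N$.

**Step 2: find where the rank stops growing.** Let $D_k(y)$ be the Gram determinant of $c_1(y),\dots,c_k(y)$. Then $D_0=1$ and $D_{r+1}=0$. For a regular cell $I$, let $k=k(I)\in\{1,\dots,r+1\}$ be least such that $\sup_ID_k\le N^{-Ek}$. Then $\sup_ID_{k-1}\ge N^{-E(k-1)}$.

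Divide $I$ into $4K$ equal pieces. Call a piece *good* if $D_{k-1}\ge N^{-E(k-1)-1}$ throughout it. We claim that at least half of the pieces are good.

If not, there are $K$ points of $I$, pairwise at distance at least $|I|/4K$, at which $D_{k-1}<N^{-E(k-1)-1}$. The $K$-th derivative of $D_{k-1}$ is $O(N^{K/8+r})$. Lagrange interpolation at these points gives
$$\sup_ID_{k-1}=O\big(N^{-E(k-1)-1}+N^{-K/4}N^{K/8+r}\big)=O\big(N^{-E(k-1)-1}\big).$$
For large $N$ this contradicts the choice of $k$, and the claim follows.

**Step 3: count conjugates.** Consider the intervals $k(I)+I'$, where $I$ is a regular cell and $I'$ is a good piece of $I$. They are disjoint, lie in $[1,r+2)$, and have total length at least $1/4$. Call $a$ *good* if it is prime to $N$ and $N/a$ lies in one of them.

Each piece $I'$ corresponds to an interval of values of $a$ of length at least $N|I'|/(r+2)^2\gg N^{3/4}$. By inclusion–exclusion, an interval of length $h$ contains $h\varphi(N)/N+O(N^{1/4})$ integers prime to $N$. Also $\varphi(N)/N\gg N^{-1/4}$. Hence at least $\theta\varphi(N)$ values of $a$ are good.

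**Step 4: good conjugates are small.** Let $a$ be good, and write $N/a=k+y$ with $y$ in the corresponding good piece. Note that $a>R^C$. For $1\le i\le k$, the modulus $a(i+y)=N-(k-i)a$ is prime to $a$, and it gives the same vector $J=J(a,\mathbf e(-y))$. For $i<k$ this modulus is less than $N$. Lemma A.3 therefore gives
$$|c_i(y)\cdot J|\le\eta\quad(i<k),\qquad|S(a,N)-c_k(y)\cdot J|\le\eta.$$

Write $c_k=\sum_{i<k}\beta_ic_i+c^\perp$, with $c^\perp$ orthogonal to $c_1,\dots,c_{k-1}$. Then $\|c^\perp\|^2=D_k/D_{k-1}\le N^{1-E}$. Cramer's rule and Hadamard's inequality give $|\beta_i|\le N^rD_{k-1}^{-1/2}\le N^{r+(Er+1)/2}$. Since $\|J\|\le N^{B+1}$,
$$|S(a,N)|\le N^{(1-E)/2+B+1}+\big(rN^{r+(Er+1)/2}+1\big)\eta\le N^{B+2-E/2}.$$

**Step 5: take the norm.** Every conjugate of $S(N)$ has absolute value at most $N^{B+2}$. Thus
$$\prod_{a\in(\mathbb Z/N)^\times}|S(a,N)|\le N^{\varphi(N)(B+2-\theta E/2)}<1.$$
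Since $S(N)\in\mathbb Z[\mathbf e(1/N)]$, it follows that $S(N)=0$. ∎

## B The Proof of the Transfer Theorem

No effectivity is needed in this appendix. We write $\tau=a/N$ and $T=N/a$. For a vector $x$, we write $|x|$ for the sum of its coordinates.

### B.1 The Dimension Filtration

For $d\ge-1$, let $\mathcal M_d$ be the complex span of the functions
$$(a,N)\longmapsto\sum_{x\,:\,\phi(x,N)}p(x,N)\,\mathbf e(\tau Q(x)).\tag{4}$$
Here $\phi$ is a linear formula with $O(N^d)$ solutions, $p$ and $Q$ are rational polynomials, and $\deg Q\le2$.

Members of $\mathcal M_{-1}$ vanish for large $N$. Every polyhedral Gauss sum lies in some $\mathcal M_d$. When its second argument is fixed, a member of $\mathcal M_d$ is periodic in its first argument.

Let $\omega\in\widehat{\mathbb Z}^2$. A statement holds *near $\omega$* if, for some $\ell$, it holds for all coprime $a,N\ge\ell$ with $(a,N)\equiv\omega\pmod\ell$.

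A *simplex sum* of dimension $d$ has the form
$$\sum_{x\in\mathbb N^{d+1},\ |x|=n}p(x)\,\mathbf e(\tau Q(x)),\qquad N=wn+w_0,$$
where $Q-Q(0)$ has integer coefficients and the quadratic coefficients are divisible by $w$. In this appendix $n$ always denotes $(N-w_0)/w$.

**Lemma B.1 (simplex form).** *Near any $\omega$, each $f\in\mathcal M_d$ is a linear combination of simplex sums of dimension at most $d$. If any one coordinate of a simplex sum is eliminated using $|x|=n$, then near $\omega$ its phase becomes a constant times $\mathbf e(\tau Q')$. Here $Q'$ has degree at most 2, involves only the remaining coordinates, and has integer coefficients apart from its rational constant term.*

*Proof.* As in Lemma 5, decompose the range of (4) into sets $\{x\in\mathbb N^k:w_0+\sum_iw_ix_i=N\}$ with $w_i>0$. The growth bound forces $k\le d+1$. Let $\delta$ be a common denominator of the coefficients of $Q$, and put $w=\delta\operatorname{lcm}(w_i)^2$. Splitting each $x_i$ into residue classes modulo $w/w_i$ gives simplex sums.

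After a coordinate is eliminated, the terms $nx_j$ and $n^2$ have coefficients divisible by $w$. Since $wn\equiv-w_0\pmod N$, they can be replaced by linear terms. What remains of $n$ is a term $\kappa n$ with $\kappa\in\mathbb Z$, and
$$\mathbf e(\kappa\tau n)=\mathbf e(\kappa a/w)\,\mathbf e(-\tau\kappa w_0/w).$$
The first factor is constant near $\omega$, and the second is absorbed into $Q'(0)$. ∎

### B.2 Asymptotic Expansions

We use the following known result; see [20, formula (1.2) and Theorem 1.2]. Let $\Psi$ be real-analytic near $v_0$, and let $F$ be a region defined by finitely many analytic inequalities. If $g$ is smooth and supported close enough to $v_0$, then as $T\to\infty$,
$$\int_Fg\,\mathbf e(T\Psi)\,dv\sim\mathbf e(T\Psi(v_0))\sum_{\alpha,j}c_{\alpha,j}T^{-\alpha}(\log T)^j.\tag{5}$$
Here $\alpha$ runs through an arithmetic progression of nonnegative rationals, and $j$ is bounded. The case of constant $\Psi$ is trivial.

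**Lemma B.2 (expansion).** *Let $f\in\mathcal M_d$ and $\omega=(a_*,N_*)$. There are $\ell$ and $\Phi_{\alpha,j}\in\mathcal M_d$ such that, for each fixed $a\ge\ell$ with $a\equiv a_*\pmod\ell$,*
$$f(a,N)\sim\sum_{\alpha,j}T^\alpha(\log T)^j\,\Phi_{\alpha,j}(N,a)\tag{6}$$
*as $N\to\infty$ through integers prime to $a$ with $N\equiv N_*\pmod\ell$. The exponents $\alpha$ are real, and only finitely many pairs $(\alpha,j)$ have $\alpha$ above any given bound.*

We call (6) an *expansion of $f$ at $\omega$*. The arguments of its coefficients are exchanged, so they are sums of modulus $a$.

*Proof.* By Lemma B.1, we may assume that $f$ is a simplex sum of dimension $d$, with coordinates $x_0,\dots,x_d$.

**Step 1: localize.** For $u\in\mathbb Z^{d+1}$ with $|u|=\lfloor a/w\rfloor$, put $v=\tau x-u$. Let $I_u$ be the sum $f$ with the extra weight $G(v_1,\dots,v_d)$, so that $f=\sum_uI_u$. The coordinates of $v$ add up to $\{a/w\}-\tau w_0/w$, and the fractional part $\{a/w\}$ is constant near $\omega$. So for $\tau\le1$, all coordinates of $v$ lie in a fixed interval $(-L,L)$ on the support of the weight.

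The constraint $x_i\ge0$ reads $v_i\ge-u_i$. It is void if $u_i\ge L$, and it forces $I_u=0$ if $u_i\le-L$. Call $(\min(u_i,L))_i$ the *type* of $u$, and put $E=\{i:u_i<L\}$. Only finitely many types contribute. For large $a$, some index lies outside $E$. The $u$ of one type are defined by a linear formula, and there are $O(a^{d-\#E})$ of them.

Eliminate a coordinate outside $E$, choosing $x_0$ when $E=\emptyset$. From now on $x,u,v$ denote the remaining coordinates, and $Q_2$ is the quadratic part of the new phase. By Lemma B.1 and (2),
$$I_u=\mathbf e(-TQ_2(u))\sum_{\substack{x\in\mathbb Z^d\\x_i\ge0\ (i\in E)}}\tilde p\big(T(u+v),Ta\big)\,g(v,\tau)\,\mathbf e(TQ_2(v)).$$
The polynomial $\tilde p$ and the smooth function $g$ depend only on the type, and $g$ has compact support in $v$. Expand $\tilde p$ into monomials and $g$ into its Taylor series in $\tau$. Up to powers of $T$ and monomials in $(u,a)$, it remains to expand sums $\sum_xg(v)\,\mathbf e(TQ_2(v))$.

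**Step 2: replace sums by integrals.** Choose $K$ larger than $1+\max_i|\partial_iQ_2|$ on the support of $g$. Apply Poisson summation in one variable $x_i$ at a time. If $i\in E$, use the half-line formula
$$\sum_{x_i\ge0}\psi(x_i)=\tfrac12\psi(0)+\lim_{M\to\infty}\sum_{m=-M}^M\int_0^\infty\psi(x_i)\,\mathbf e(-mx_i)\,dx_i.$$

For $m\notin[-K,K]$, the derivative of the phase with respect to $x_i$ is $\partial_iQ_2(v)-m$, which is comparable to $m$. Each integration by parts gains a factor of order $1/(mT)$. To any given order, these frequencies therefore contribute only boundary terms at $x_i=0$. The first boundary terms converge when $m$ is paired with $-m$, and the later ones converge absolutely. The same holds for their derivatives in the other variables, so the resulting amplitudes are smooth.

After all variables are treated we have, to any given order, finitely many terms
$$T^j\,\mathbf e(-Tm\cdot u)\int_Fg'(v)\,\mathbf e\big(T(Q_2(v)-m\cdot v)\big)\,dv,\qquad\|m\|_\infty\le K.$$
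Here $F$ is a face of $\{v:v_i\ge-u_i\text{ for }i\in E\}$, possibly the whole set. The integral depends on $u$ only through its type.

**Step 3: expand the integrals.** Use a finite partition of unity. Suppose $v_0$ is not a critical point of the phase restricted to the smallest face containing $v_0$. Then integration by parts along that face shows that a neighborhood of $v_0$ contributes $O(T^{-\infty})$. Otherwise the value of the phase at $v_0$ is a critical value of a rational quadratic on a rational affine subspace. It is then a rational number $c$, and (5) applies.

Summing over the $u$ of one type, each coefficient is a fixed complex combination of sums
$$\sum_u(\text{monomial in }u,a)\ \mathbf e\Big(-\frac Na\big(Q_2(u)+m\cdot u-c\big)\Big).\tag{7}$$
As functions of $(N,a)$, these lie in $\mathcal M_{d-\#E}$. ∎

### B.3 The Top-Dimensional Part

Fix $d\ge0$, and let $\Delta=\{x\in\mathbb R^d:x\ge0,\ |x|\le1\}$. Consider triples $[Q,\chi,p]$ of the following kind:

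- $Q(x)=\frac12x^{\mathsf T}Ax$ is a nondegenerate rational quadratic form on $\mathbb Q^d$, with $A$ symmetric.
- $\chi$ is a complex combination of indicator functions of cosets $y+w\mathbb Z^d$, with $y\in\mathbb Q^d$ and $w$ a positive integer.
- $p$ is a complex polynomial in $d+1$ variables.

A *symbol* is a formal linear combination of such triples, bilinear in $\chi$ and $p$. Each symbol $s$ defines a function $f_s\in\mathcal M_d$ by linearity and
$$f_{[Q,\chi,p]}(a,N)=\sum_{x\in N\Delta}\chi(x)\,p(x,N)\,\mathbf e(\tau Q(x)).$$

Let $\sum_\xi\chi^\vee(\xi)\delta_\xi$ be the Fourier transform of $\sum_x\chi(x)\delta_x$ with respect to the unitary kernel $|\det A|^{1/2}\mathbf e(\xi^{\mathsf T}Ax)$. By Poisson summation, $\chi^\vee$ is again a combination of coset indicators. Let $\sigma$ be the signature of $A$, and let $D_A=\sum_{i,j}(A^{-1})_{ij}\partial_i\partial_j$. Define
$$\mathcal F_T[Q,\chi,p]=\mathbf e(\sigma/8)\,T^{d/2}\,[-Q,\chi^\vee,p_T],\qquad p_T(\xi,a)=\big(e^{iTD_A/4\pi}p\big)(T\xi,Ta).$$

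Thus $\mathcal F_T=T^{d/2}\sum_{j\ge0}T^j\mathcal F_j$ for linear maps $\mathcal F_j$ on symbols. These maps do not raise the degree of $p$, and $\mathcal F_j$ kills the symbols of degree less than $j$.

Replacing $A$ by $-A$ negates $\sigma$ and $D_A$, and it inverts the Fourier transform. Scaling the argument by $T$ multiplies $D_A$ by $T^2$. It follows that
$$\mathcal F_{1/T}\,\mathcal F_T=\mathrm{id}.\tag{8}$$

**Lemma B.3 (duality).** *At any $\omega$, the function $f_s$ has an expansion whose coefficients agree, modulo $\mathcal M_{d-1}$, with those of $\sum_jT^{d/2+j}f_{\mathcal F_js}(N,a)$.*

*Proof.* By linearity, take $s=[Q,\chi,p]$ with $\chi$ the indicator of $y+w\mathbb Z^d$, where $y\in[0,w)^d$ and $w$ is sufficiently divisible. The substitution $x=y+wx'$ makes $f_s$ a simplex sum near $\omega$. In the proof of Lemma B.2, the types with $E\ne\emptyset$ contribute only to $\mathcal M_{d-1}$.

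For $E=\emptyset$, Poisson summation gives $I_u=\sum_\xi I_{u,\xi}$, where
$$I_{u,\xi}=|\det A|^{1/2}\chi^\vee(\xi)\int G(\tau x'-u)\,p(x,N)\,\mathbf e\big(\tau Q(x)-\xi^{\mathsf T}Ax\big)\,dx.$$
These are the terms of Step 2, indexed by $m=wA(\xi-wu)\in\mathbb Z^d$. Those with $\|m\|_\infty>K$ add up to $O(T^{-\infty})$.

Use this formula to define $I_{u,\xi}$ for every $u\in\mathbb Z^d$. For fixed $m$, its expansion has coefficients of the same form as the summands of (7). Among the pairs with $\|m\|_\infty\le K$, the conditions "$E=\emptyset$" and "$\xi\in a\Delta$" differ only when $wu$ is within bounded distance of the boundary of $a\Delta$. These $O(a^{d-1})$ pairs are defined by a linear formula. So, modulo $\mathcal M_{d-1}$, we may sum over $\xi\in a\Delta$ instead.

Fix such a $\xi$, and take $K$ large. The weights $G(\tau x'-u)$ with $\|m\|_\infty\le K$ then add up to 1 for $\tau x$ near $\xi$. The phase equals $\tau Q(x-T\xi)-TQ(\xi)$, whose only critical point is $x=T\xi$. Near this point the amplitude is a polynomial, so the stationary phase expansion terminates:
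$$\sum_uI_{u,\xi}=\mathbf e(\sigma/8)\,T^{d/2}\chi^\vee(\xi)\,p_T(\xi,a)\,\mathbf e(-TQ(\xi))+O(T^{-\infty}).$$
Summing over $\xi\in a\Delta$ gives the claim. ∎

**Lemma B.4 (reduction to symbols).** *Let $f\in\mathcal M_d$ and $\omega\in\widehat{\mathbb Z}^2$. There are a finite product $\Pi$ of factors $1-\mathbf e(j\tau)$ with $j\in\mathbb Z\setminus\{0\}$, finitely many distinct rationals $c$, symbols $s_c$, and $g\in\mathcal M_{d-1}$ such that, near $\omega$,*
$$\Pi f=\sum_c\mathbf e(c\tau)f_{s_c}+g.$$

*Proof.* By Lemma B.1, it suffices to treat
$$F_p=\sum_{x\in\mathbb N^d,\ |x|\le n}p(x,N)\,\mathbf e(\tau Q(x)),$$
where $Q-Q(0)$ has integer coefficients. Moving the facets of the range by a bounded distance changes $F_p$ by a member of $\mathcal M_{d-1}$.

Suppose $Q_2$ is degenerate, and take an integer vector $\rho\ne0$ in its radical. Then $Q(x+\rho)-Q(x)$ is a constant $j\in\mathbb Z$. Translating by $\rho$ gives
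$$F_p\equiv\mathbf e(j\tau)F_{p(\cdot+\rho)}\pmod{\mathcal M_{d-1}}.$$
If $j\ne0$, induction on $\deg p$ shows that $(1-\mathbf e(j\tau))^{\deg p+1}F_p\in\mathcal M_{d-1}$. If $j=0$, write $p=p'(\cdot+\rho)-p'$ for a polynomial $p'$, which gives $F_p\in\mathcal M_{d-1}$.

Suppose $Q_2$ is nondegenerate. Complete the square as $Q(x)=Q_2(x+y)+c$, and use $w(x+y)$ as the new variable. The range becomes $N\Delta$, up to a bounded motion of its facets. So $F_p\equiv\mathbf e(c\tau)f_s$ for a symbol $s$. Multiplication by $\Pi$ only creates more terms of this form. ∎

### B.4 The Induction

Fix the sequence $N_k\to N_*$ of Theorem 7. Put $\omega=(1,N_*)$ and $\omega'=(N_*,1)$.

Call $f$ *null* if there is an $\ell$ such that, for each $a\ge\ell$ with $a\equiv1\pmod\ell$, we have $f(a,N_k)=0$ for all large $k$. We always take $\ell$ divisible by the primes that divide the $N_k$, so such an $a$ is prime to every $N_k$. In particular, a function that vanishes near $\omega$ is null.

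**Lemma B.5 (vanishing of coefficients).** *Let $f\in\mathcal M_d$.*

1. *If $f$ is null, then each coefficient of any expansion of $f$ at $\omega$ vanishes near $\omega'$.*
2. *If $f$ vanishes near $\omega'$, then each coefficient of any expansion of $f$ at $\omega'$ vanishes near $\omega$.*

*Proof.* (1) Fix $a\ge\ell$ with $a\equiv1\pmod\ell$, for a sufficiently divisible $\ell$. By periodicity, each $\Phi_{\alpha,j}(N_k,a)$ is eventually constant in $k$. The functions $T^\alpha(\log T)^j$ form an asymptotic scale, so all these constants are zero.

Fix one coefficient, and write it as $\Phi=\sum_i\gamma_i\Phi_i$, with $\gamma_i\in\mathbb C$ and each $\Phi_i$ of the form (4). Let $V$ be the space of vectors $(y_i)$ of cyclotomic numbers with $\sum_i\gamma_iy_i=0$. It has a finite basis over the field of cyclotomic numbers. Replace $\ell$ by a multiple so that this basis has entries in $\mathbb Q(\mathbf e(1/\ell))$, and so that $\ell$ clears the denominators of the phases of the $\Phi_i$.

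Now let $a,N\ge\ell$ be coprime, with $(N,a)\equiv\omega'\pmod\ell$, and let $k$ be large. By the Chinese remainder theorem, choose $u$ with $u\equiv1\pmod\ell$ and $uN_k\equiv N\pmod a$. Then $u$ is a unit modulo $\ell a$, and $uN_k\equiv N\pmod{\ell a}$.

Take a field automorphism of the cyclotomic numbers that sends $\mathbf e(1/\ell a)$ to $\mathbf e(u/\ell a)$. It fixes the basis of $V$, so it preserves $V$. It sends $(\Phi_i(N_k,a))_i\in V$ to $(\Phi_i(N,a))_i$. Hence $\Phi(N,a)=0$.

(2) Fix coprime $a,N\ge\ell$ with $(a,N)\equiv\omega\pmod\ell$, for a sufficiently divisible $\ell$. Then $f(N,a+k!)=0$ for all large $k$. Each coefficient $\Phi(a+k!,N)$ is eventually equal to $\Phi(a,N)$. As in part 1, all these values are zero. ∎

*Proof of Theorem 7.* We show by induction on $d$ that every null $f\in\mathcal M_d$ vanishes near $\omega$. This is clear for $d=-1$.

Let $d\ge0$, and write $\Pi f=\sum_c\mathbf e(c\tau)f_{s_c}+g$ as in Lemma B.4. Let $\mathcal K$ be the vector space of symbols $s$ for which $f_s$ agrees near $\omega$ with a member of $\mathcal M_{d-1}$. Define $\mathcal K'$ in the same way at $\omega'$. Lemmas B.3 and B.5(2) give
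$$\mathcal F_j\mathcal K'\subseteq\mathcal K\quad\text{for all }j.\tag{9}$$

Regard $\mathbf e(c/T)$ as a formal power series in $1/T$, and put
$$Y=\sum_c\mathbf e(c/T)\,\mathcal F_Ts_c.$$
The function $\Pi f$ is null. By Lemmas B.3 and B.5(1), every coefficient of $Y$ lies in $\mathcal K'$. These coefficients have bounded degree, so each coefficient of $\mathcal F_{1/T}Y$ is a finite sum. By (8) and (9), every coefficient of
$$\mathcal F_{1/T}Y=\sum_c\mathbf e(c/T)\,s_c$$
lies in $\mathcal K$. The series $\mathbf e(c/T)$ are linearly independent over $\mathbb C$, so each $s_c$ lies in $\mathcal K$.

Thus $\Pi f$ agrees near $\omega$ with a member of $\mathcal M_{d-1}$. That member is null, so it vanishes near $\omega$ by the induction hypothesis. For coprime $a,N$ with $N$ large we have $\Pi\ne0$. Hence $f$ vanishes near $\omega$, which completes the induction.

Finally, $S$ is null, because $S(N_k)=0$ implies $S(a,N_k)=0$ for every $a$ prime to $N_k$. So $S$ vanishes near $\omega$, with some modulus $\ell$. Let $N\ge\ell$ with $N\equiv N_*\pmod\ell$. Taking $a=1+\ell N$ gives $S(N)=S(a,N)=0$. ∎
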